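# A short proof of partial identification in mediation analysis with a monotonic ordinal treatment-dependent confounder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natural direct and indirect effects are generally not identified when the treatment affects a confounder of the mediator and the outcome. Valtanen et al. (2025) showed that if this confounder has three ordered levels and is never lowered by the treatment, one sensitivity parameter per covariate stratum suffices to determine both effects. We give a shorter proof in their setting: a structural equation model with independent errors, in which the required outcome regressions and mediator distributions are taken as identified. After a standard conditioning step, the proof rests on one four-term contrast, which vanishes for everyone except those who stay at the middle level under both treatments. Its expectation yields the effects, the joint distribution of the counterfactual confounders and the admissible range of the parameter, without solving any equations. It also gives the bounds on the effects in closed form. The extensions to any finite number of levels and to step monotonicity follow from the same contrast.

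## 1 Introduction

An intervention on health often works through several mechanisms at once. Causal mediation analysis separates the part of its effect that passes through a chosen mediator from the rest (Robins and Greenland, 1992; Pearl, 2001). When the intervention also changes a common cause of the mediator and the outcome, the data generally do not determine this separation (Avin et al., 2005).

Under independent structural errors, the missing information is the joint distribution of the confounder's two counterfactual values (Robins and Richardson, 2010). Tchetgen Tchetgen and VanderWeele (2014) recovered it for a binary confounder by assuming monotonicity. Without that assumption, Miles et al. (2017) bounded the effects by linear programming, and Levis and Bonvini (2026) treated general confounders by optimal transport.

Valtanen et al. (2025) considered a monotonic confounder with three levels and obtained identification up to one parameter per stratum. Their proof splits the outcome regression into four components and collects the results into five integral terms. It then determines the joint distribution from its marginals and inserts it into the one unidentified term. Separate arguments cover more levels and step monotonicity. The work has since been published (Valtanen et al., 2026). Our comparisons and equation references concern the arXiv text.

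Related questions arise for ordinal outcomes. Zhang et al. (2025) identified the joint distribution under step monotonicity by solving the marginal equations. Koch and Imai (2026) showed that an expectation is identified under a support restriction exactly when its integrand is additive on the support. Their Example 2 exhibits the four cells responsible for non-identification with three monotonic levels.

In this note, we prove the result of Valtanen et al. by writing down the additive part of the integrand directly, in such a way that the remainder occupies a single cell. The causal model and the meaning of identification are theirs. None of the results cited above is used without proof.

Section 2 describes the idea, and Section 3 contains the assumptions, the theorem and its proof. Section 4 applies the resulting formula to sensitivity analysis, and Section 5 compares the proof with earlier ones. The conditioning step and the two extensions are in the appendices.

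## 2 Motivation

In the diabetes prevention trial analysed by Valtanen et al., the treatment is lifestyle counselling, the mediator is the trajectory of body mass index and the outcome is restricted disease-free time. The treatment-dependent confounder is a lifestyle score with a low, a middle and a high level.

Suppose that counselling lowers nobody's score. Then every participant would score low without counselling, or would score high with it, or would stay in the middle either way. In each of the first two groups, one of the two counterfactual scores is fixed, so a function of the pair varies with one score only. Averages of functions of one score are available from the trial arms. This suggests that only the third group needs a correction, proportional to its size.

## 3 Methods

### 3.1 Causal estimands

Write $A\in\{a^*,a\}$ for the treatment, with $a^*$ the control, $U$ for the finite-valued treatment-dependent confounder, $M$ for the mediator and $T$ for a bounded outcome. All variables take values in standard Borel spaces, so $M$ may be a whole trajectory. For $b,b'\in\{a^*,a\}$, let

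$$
T_{b,M_{b'}}=T_{b,\,U_b,\,M_{b',U_{b'}}},\qquad \tau_{b,b'}=\mathbb E(T_{b,M_{b'}}).
$$

The natural direct and indirect effects are

$$
DE=\tau_{a,a^*}-\tau_{a^*,a^*},\qquad IE=\tau_{a,a}-\tau_{a,a^*}. \tag{1}
$$

### 3.2 Causal model

Let $W$ be the baseline covariates, $R_0$ a random effect shared by the mediator and the outcome, and $\boldsymbol R$ the remaining random effects of the mediator. The structural equations are

$$
\begin{aligned}
A&=f_A(W,\varepsilon_A), & M&=f_M(A,U,W,R_0,\boldsymbol R,\varepsilon_M),\\
U&=f_U(A,W,\varepsilon_U), & T&=f_T(A,U,M,W,R_0,\varepsilon_T).
\end{aligned} \tag{2}
$$

The functions are measurable, and $W$, the pair $(R_0,\boldsymbol R)$ and the four errors are mutually independent. Counterfactuals are obtained by substitution, so consistency holds.

Put $C=(W,R_0)$. As in Valtanen et al., a quantity counts as *identified* if the distribution of $(C,A,U,M,T)$ determines it. They learn that distribution from noisy and censored follow-up data through a joint model. This estimation problem is separate from the theorem.

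### 3.3 Identification of the causal effects

The proof uses only consistency and the following consequences of (2), for all treatments $b,b'$ and levels $u,u'$:

- **A1.** $T_{b,u,\cdot}\perp\!\!\!\perp (A,U,M)\mid C$
- **A2.** $M_{b,u}\perp\!\!\!\perp (A,U)\mid C$
- **A3.** $U_b\perp\!\!\!\perp A\mid C$
- **A4.** $M_{b,u}\perp\!\!\!\perp (U_{a^*},U_a)\mid C$
- **A5.** $T_{b,u,\cdot}\perp\!\!\!\perp (U_{a^*},U_a,M_{b',u'})\mid C$
- **A6.** $R_0\perp\!\!\!\perp (W,A,U_{a^*},U_a)$.

In A1 and A5, we mean that $T_{b,u,m}$ is a measurable function of $(m,C,\eta)$ for some random element $\eta$, not depending on $m$, with the stated independence. Under (2), take $\eta=\varepsilon_T$. Given $C$, the two sides of each of A1–A5 then depend on disjoint subsets of the independent elements $\varepsilon_A$, $\varepsilon_U$, $(\boldsymbol R,\varepsilon_M)$ and $\varepsilon_T$. A6 holds because its right side depends only on $(W,\varepsilon_A,\varepsilon_U)$.

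These are the conditions used by Valtanen et al. They display A2–A4 given $W$, but carry out their derivation given $(W,R_0)$. A6 enters their formulas through the factors $P_U(u\mid a,w)P_W(w)P_{R_0}(r_0)$.

Fix a stratum $W=w$ and write $\tau_{b,b'}(w)=\mathbb E(T_{b,M_{b'}}\mid W=w)$. We suppress $w$ in the other stratum-specific quantities. Let

$$
\phi_j=P(U=j\mid a^*,w),\qquad \mu_k=P(U=k\mid a,w),\qquad p_{jk}=P(U_{a^*}=j,U_a=k\mid w).
$$

Let $Q(b,u,m,c)=\mathbb E(T\mid A=b,U=u,M=m,C=c)$, and let $P_M(\cdot\mid b,u,c)$ be the distribution of $M$ given $(A,U,C)=(b,u,c)$. Define

$$
g_{b,b'}(j,k)=\iint Q(b,k,m,w,r_0)\,P_M(\mathrm dm\mid b',j,w,r_0)\,P_{R_0}(\mathrm dr_0),\qquad g=g_{a,a^*}.
$$

If level $j$ has probability zero in arm $b'$, or level $k$ in arm $b$, set $g_{b,b'}(j,k)=0$.

For the remaining pairs $j\le k$, we assume *overlap*: $P_M(\cdot\mid a^*,j,c)$ is absolutely continuous with respect to $P_M(\cdot\mid a,k,c)$. This makes $g(j,k)$ identified, and it is implicit in the original nonparametric formulas. It can be dropped if a correct model for $\mathbb E(T_{b,u,m}\mid C)$ supplies $Q$.

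Conditioning on $(U_{a^*},U_a)$ gives the formula of Robins and Richardson (2010), derived in Appendix A:

$$
\tau_{b,b'}(w)=\mathbb E\{g_{b,b'}(U_{b'},U_b)\mid w\},\qquad U_{a^*}\mid w\sim\phi,\qquad U_a\mid w\sim\mu. \tag{3}
$$

For $b=b'$ only one marginal is involved, so $\tau_{a,a}$ and $\tau_{a^*,a^*}$ are identified. It remains to find $\tau_{a,a^*}$. The following is the result of Valtanen et al., with the dependence on the free parameter made explicit.

**Theorem.** *Assume consistency, A1–A6 and overlap. Let $U\in\{0,1,2\}$ and $U_{a^*}\le U_a$ almost surely. Then (i) and (ii) hold in almost every stratum, and (iii) holds for the population effects.*

*(i) With $\kappa=g(1,1)-g(1,2)-g(0,1)+g(0,2)$,*

$$
\tau_{a,a^*}(w)=\lambda+\kappa\,p_{11},\qquad \lambda=\sum_j\phi_j\,g(j,2)+\sum_k\mu_k\,g(0,k)-g(0,2). \tag{4}
$$

*(ii) The probability $p_{11}$ satisfies*

$$
p_{\min}:=\max\{0,\,1-\phi_0-\mu_2\}\le p_{11}\le\min\{\phi_1,\mu_1\}=:p_{\max}. \tag{5}
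$$

*Each value in this interval corresponds to exactly one monotonic joint distribution with marginals $\phi$ and $\mu$.*

*(iii) Write $p_{11}=p_{\min}+\rho\,(p_{\max}-p_{\min})$. Once $\rho=\rho(w)\in[0,1]$ is specified, $DE$ and $IE$ are identified. Taking $\rho=1$ where $\kappa>0$ and $\rho=0$ elsewhere maximises $DE$ and minimises $IE$. The opposite choice gives the other extremes.*

**Proof.** For any function $h$ on the pairs $0\le j\le k\le2$, the contrast

$$
h^\circ(j,k)=h(j,k)-h(j,2)-h(0,k)+h(0,2)
$$

vanishes when $j=0$ or $k=2$. The only other pair is $(1,1)$. Hence $h^\circ(U_{a^*},U_a)$ has mean $h^\circ(1,1)\,p_{11}$ in the stratum, that is,

$$
\mathbb E\{h(U_{a^*},U_a)\mid w\}=\sum_j\phi_j\,h(j,2)+\sum_k\mu_k\,h(0,k)-h(0,2)+h^\circ(1,1)\,p_{11}. \tag{6}
$$

Taking $h=g$ and using (3) proves (i).

Since $h$ is arbitrary, $p_{jk}$ is the coefficient of $h(j,k)$ on the right of (6):

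| | $k=0$ | $k=1$ | $k=2$ |
|---|---|---|---|
| $j=2$ | $0$ | $0$ | $\phi_2$ |
| $j=1$ | $0$ | $p_{11}$ | $\phi_1-p_{11}$ |
| $j=0$ | $\mu_0$ | $\mu_1-p_{11}$ | $\phi_0+\mu_2-1+p_{11}$ |

For every value of $p_{11}$, the row sums are $\phi$ and the column sums are $\mu$. The entries are non-negative exactly when (5) holds, which proves (ii). Averaging (4) over $W$ and substituting in (1) proves (iii). ∎

Interval (5) is equation (3) of Valtanen et al., whose $(\Phi_1,\dots,\Phi_6)$ are our $(\mu_0,\mu_1,\mu_2,\phi_0,\phi_1,\phi_2)$. Their five-term expressions for the effects are recovered in Appendix A.

By (5), monotonicity requires $1-\phi_0-\mu_2\le\min\{\phi_1,\mu_1\}$, which is their empirical check. The check is not sufficient: two independent uniform variables on $\{0,1,2\}$ pass it but violate monotonicity.

## 4 Application

Under the assumptions of the theorem, the sensitivity analysis has a closed form. By (4) and (5),

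$$
\mathbb E\big[\lambda+\min\{\kappa p_{\min},\kappa p_{\max}\}\big]\le\tau_{a,a^*}\le\mathbb E\big[\lambda+\max\{\kappa p_{\min},\kappa p_{\max}\}\big], \tag{7}
$$

where the expectations are over $W$. Subtracting the endpoints in (5) shows that the ranges of $DE$ and $IE$ both have length

$$
\mathbb E\big[\,|\kappa|\,\min\{\phi_1,\ \mu_1,\ \phi_0-\mu_0,\ \mu_2-\phi_2\}\,\big].
$$

Sensitivity is thus the product of two identified factors, averaged over strata. One is the interaction $\kappa$ between the confounder's effect through the mediator and its direct effect on the outcome. The other depends only on the marginals of $U$.

These bounds are sharp in model (2) under monotonicity. Given any measurable $\rho(w)$, replace $f_U$ and $\varepsilon_U$ so that $(U_{a^*},U_a)$ is drawn from the corresponding table, using an independent uniform error. The distribution of $U$ given $(A,W)$ and all other equations are unchanged, and hence so is the distribution of $(C,A,U,M,T)$. Every value in (7) is therefore attained. Miles et al. (2017) and Levis and Bonvini (2026) give the corresponding bounds without monotonicity.

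## 5 Discussion

We derived the theorem from the conditioning formula (3) and the identity (6). Formula (3) is common to the existing approaches. We claim nothing new for it, although working with conditional expectations shortens the original chain of eleven equalities.

The simplification comes after (3). Earlier arguments first describe the admissible joint distributions through their marginal equations, and then insert them into the estimand. Here the estimand is evaluated first, and the joint distribution is the list of coefficients in the answer. The proof needs no reference trajectory, decomposition of the outcome regression, count of degrees of freedom or linear system. The same identity supplies the slope $\kappa$, whose sign says which endpoint gives which bound. It also replaces the separate arguments for more levels and for step monotonicity.

Splitting a function into main effects and an interaction is a classical device. Tchetgen Tchetgen and VanderWeele (2014) apply it to the mediator and the confounder, and its general role in identification is described by Koch and Imai (2026). Miles et al. (2017) similarly eliminate one row and one column of the joint table, using the same reference level for both.

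What shortens the proof is the choice of opposite reference levels: the lowest under control and the highest under treatment. These give the only row and the only column in which monotonicity forces no zeros. The assumption then simply deletes terms from the remainder, and imposes no further equations.

The limitations of the original result remain. Monotonicity and the cross-world conditions cannot be verified from data, and inference about the latent trajectory and random effect relies on a model.

## Appendix A. Identification of causal effects

We use Fubini's theorem in the following form. If $\eta\perp\!\!\!\perp V\mid C$ and $f$ is bounded and measurable, then

$$
\mathbb E\{f(V,C,\eta)\mid V,C\}=\bar f(V,C),\qquad \bar f(v,c)=\mathbb E\{f(v,c,\eta)\mid C=c\}.
$$

With $V=(A,U,M)$, A1 and consistency show that $\mathbb E(T_{b,u,m}\mid C=c)$ is a version of $Q(b,u,m,c)$. We work with this version.

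Let $S=(U_{a^*},U_a)$. On the event $\{U_{b'}=j,\,U_b=k\}$, which is determined by $S$, we have $T_{b,M_{b'}}=T_{b,k,M_{b',j}}$. On this event,

$$
\mathbb E(T_{b,M_{b'}}\mid C,S)=\mathbb E\{Q(b,k,M_{b',j},C)\mid C,S\}=\int Q(b,k,m,C)\,P_M(\mathrm dm\mid b',j,C).
$$

The first equality uses A5, the rule above with $V=(S,M_{b',j})$, and iterated expectation. The second holds because, by A4, A2 and consistency, $M_{b',j}$ given $(C,S)$ has distribution $P_M(\cdot\mid b',j,C)$.

By A6, averaging over $R_0$ given $(W,S)$ turns the right side into $g_{b,b'}(j,k)$. Averaging over $S$ then gives the first part of (3). The marginals follow from A6, A3 and consistency:

$$
P(U_b=u\mid W)=P(U_b=u\mid C)=P(U=u\mid A=b,C)=P(U=u\mid A=b,W).
$$

This proves (3).

**The original five-term expressions.** These are not needed for the theorem, but they follow from (3) by linearity. Choose reference values $u^\dagger,m^\dagger$ and, suppressing the arguments $b$ and $c$, put

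$$
\bar\beta=Q(u^\dagger,m^\dagger),\qquad \beta_m=Q(u^\dagger,m)-\bar\beta,\qquad \beta_u=Q(u,m^\dagger)-\bar\beta.
$$

Let $N=\bar\beta+\beta_m+\beta_u$ and $\beta_{m,u}=Q-N$. All components are conditional on both $W$ and $R_0$, as in the original derivation.

Write $[q]_{b,b'}$ for the expectation in (3), averaged over $W$, with $q$ in place of $Q$. Each summand of $N$ involves at most one of the two counterfactual levels, so

$$
[N]_{b,b'}=\mathbb E\Big\{\bar\beta(b,C)+\sum_u\beta_u(b,u,C)\,P(U=u\mid b,W)+\int\beta_m(b,m,C)\,P_M(\mathrm dm\mid b',C)\Big\}.
$$

The five terms of Valtanen et al. are

$$
DE^{(r)}=[N]_{a,a^*}-[N]_{a^*,a^*},\qquad IE^{(r)}=[N]_{a,a}-[N]_{a,a^*},
$$

$$
\Delta_{DE}=[\beta_{m,u}]_{a^*,a^*},\qquad \Delta_{IE}=[\beta_{m,u}]_{a,a},\qquad \delta=[\beta_{m,u}]_{a,a^*}.
$$

Substituting $\tau_{b,b'}=[N]_{b,b'}+[\beta_{m,u}]_{b,b'}$ in (1) gives their equation (2), without using monotonicity:

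$$
DE=DE^{(r)}-\Delta_{DE}+\delta,\qquad IE=IE^{(r)}+\Delta_{IE}-\delta.
$$

Only $\delta$ involves the joint distribution of $S$. Since $\delta=\tau_{a,a^*}-[N]_{a,a^*}$, it varies with $\rho$ exactly as $\tau_{a,a^*}$ does.

## Appendix B. Ordinal treatment-dependent confounder with $K$ values

Keep the assumptions of the theorem, but let $U\in\{0,\dots,L\}$ with $L=K-1\ge1$. Define $h^\circ$ with $L$ in place of $2$. Among the pairs $j\le k$, it vanishes outside

$$
I=\{(j,k):0<j\le k<L\},\qquad |I|=\tfrac12(K-1)(K-2).
$$

Taking its mean as before,

$$
\mathbb E\{h(U_{a^*},U_a)\mid w\}=\sum_j\phi_j\,h(j,L)+\sum_k\mu_k\,h(0,k)-h(0,L)+\sum_{(j,k)\in I}h^\circ(j,k)\,p_{jk}. \tag{8}
$$

With $h=g$, this identifies the effects up to $|I|$ probabilities per stratum. For $K=2$ the set $I$ is empty, and we recover the point identification of Tchetgen Tchetgen and VanderWeele (2014).

The marginals impose no further equations on these parameters. Indeed, if $h$ depends on one argument only, then $h^\circ=0$ and the right side of (8) is its mean under $\phi$ or $\mu$, whatever the parameter values. A choice of values is therefore admissible exactly when every $h(j,k)$ has a non-negative coefficient in (8).

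For $0<l\le r<L$, merge the levels into three classes: below $l$, from $l$ to $r$, and above $r$. Merging preserves monotonicity, and the proof of (5) used nothing else about the pair. Hence

$$
\max\Big\{0,\ 1-\sum_{j<l}\phi_j-\sum_{k>r}\mu_k\Big\}\le P(l\le U_{a^*}\le U_a\le r\mid w)\le\min\Big\{\sum_{j=l}^r\phi_j,\ \sum_{k=l}^r\mu_k\Big\}.
$$

These are the $K$-level constraints of Valtanen et al.

## Appendix C. Step monotonicity

Suppose in addition that $U_a-U_{a^*}\in\{0,1\}$. Merge the levels as above with $l=r=i$, allowing an outer class to be empty. Nobody moves from the lowest class to the highest, so the $(0,2)$ entry of the table in Section 3.3 is zero. Thus, for $0\le i\le L$,

$$
p_{ii}=1-\sum_{j<i}\phi_j-\sum_{k>i}\mu_k,\qquad p_{i,i+1}=\phi_i-p_{ii}=\sum_{j\le i}(\phi_j-\mu_j). \tag{9}
$$

All other cells vanish. The joint distribution is therefore identified, and by (3) so are both effects.

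Conversely, for any marginals the numbers in (9) satisfy $p_{L,L+1}=0$, $p_{ii}+p_{i,i+1}=\phi_i$ and $p_{i-1,i}+p_{ii}=\mu_i$, where $p_{-1,0}=0$. The marginals are thus compatible with step monotonicity exactly when these numbers are non-negative. Formula (9) agrees with Valtanen et al. and with Lemma 1 of Zhang et al. (2025).
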